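\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\R}{\mathbb R}
\newcommand{\bW}{\mathbf W}
\newcommand{\bP}{\mathbf P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bE}{\mathbf E}
\newcommand{\be}{\mathbf e}
\newcommand{\bs}{\mathbf s}
\newcommand{\bx}{\mathbf x}

\title{Distributed Vector Assembly at the Cut-Set Bound via Low-Rank Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

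\begin{document}
\maketitle

\begin{abstract}
Selector-Anchored Diffusion with Local Innovation (D+LI) replicates a $d$-dimensional vector by sending $d$ real numbers each way over every link in every round. We determine how far this can be reduced on a fixed network if the diffusion step is to remain linear, time-invariant, and nonexpansive. On a graph of edge connectivity $\lambda$, the least message dimension is exactly $\lceil d/\lambda\rceil$. Below it, the replica is not an isolated fixed point for any assignment of coordinates to owners. At it, one symmetric diffusion contracts for every assignment, with a factor that depends only on the graph. For arbitrary directed link budgets, the exact condition is that every cut carry $d$ numbers in each direction. This rests on a matrix form of weight balancing: a digraph has balanced rank-one positive semidefinite weights that force agreement in $\R^r$ if and only if it is $r$-arc-connected. Reciprocal matrix weights can require almost twice the optimal dimension, and diffusing coordinates separately can also miss it. The tracking and Kurdyka--\L{}ojasiewicz (KL) guarantees of D+LI persist with the new contraction factor. The weights are designed offline for the given network, and we prove no polynomial bound on their contraction gap.
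\end{abstract}

\section{Introduction}
When local updates depend on decisions held elsewhere, every agent needs a copy of a vector whose blocks have different owners. Fernandes and Silva~\cite{FS} maintain such copies with \textbf{D+LI}, which adds an owner's correction to a Laplacian diffusion step. The iteration is linear and time-invariant, stores one replica per agent, and contracts in the Euclidean norm. Its diffusion does not depend on who owns which coordinate, and its contraction factor does not depend on the dimension $d$. The cost, noted in~\cite[Remark~2]{FS}, is that a whole replica crosses every link in every round.

This paper asks how much of that cost is needed to keep these properties. Counting dimensions across a cut gives a lower bound. It is less clear that the bound can be met. Under the standard matrix-weighted Laplacian, the two directions of a link enforce the same linear constraints, so up to half of the traffic is redundant. Giving each coordinate its own subnetwork leads to packing problems that can have no solution. We show that the cut bound is nevertheless always attained, by mixing coordinates and letting the two directions of a link carry different combinations.

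\subsection{Related Work and Positioning}
Consensus with singular matrix weights is studied in~\cite{Trinh} and, in the language of sheaves, in~\cite{HG}. The closest formulation to ours is that of Zhu, Lin, Liu, and Morse~\cite{ZLLM}, in which an agent receives only a linear function of each neighbor's state. They give convergent algorithms for several special cases. For weights shared by both directions of a link, agreement is a rigidity property. It is governed by spanning-tree packing~\cite{NW,Tutte}, as in the theorems of Tay~\cite{Tay} and Whiteley~\cite{Whiteley}, and this guarantees message dimension $\lceil 2d/\lambda\rceil$. Compressed gossip~\cite{KSJ} shortens messages by random or nonlinear maps and uses additional state.

Cut bounds are classical in network coding~\cite{ACLY} and have counterparts in decentralized linear control~\cite{PS}. Our Proposition~\ref{prop:lti} is of this kind. If routes may depend on ownership, Edmonds' branching theorem~\cite{Edmonds} meets the corresponding bound. These results do not supply a single nonexpansive diffusion that serves all owners.

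For scalar weights, it is well known that a connected digraph can be balanced exactly when it is strongly connected; see~\cite{GC}. The combinatorial extension to higher connectivity is false: Bang-Jensen and Yeo~\cite{BJY} give a $2$-arc-connected digraph without two arc-disjoint strongly connected spanning subgraphs. We prove a matrix extension, which to our knowledge is new, using Mader's construction of arc-connected digraphs~\cite{Mader}. Our symmetric design applies the rubber-band argument of Linial, Lov\'asz, and Wigderson~\cite{LLW} to an auxiliary graph. The underlying link between connectivity and semidefinite matrices of prescribed nullity is due to Lov\'asz, Saks, and Schrijver~\cite{LSS}.

The paper makes four contributions.
\begin{itemize}
\item We prove cut lower bounds for stable linear protocols with any finite memory and for nonexpansive diffusions, and further bounds for broadcast, reciprocal, and coordinatewise diffusions (Propositions~\ref{prop:lti}--\ref{prop:classes}).
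\item We characterize $r$-arc-connected digraphs by balanced rank-one matrix weights (Theorem~\ref{thm:balance}).
\item We find all link budgets under which a nonexpansive diffusion can assemble the vector. For undirected graphs, the optimum is attained by a symmetric diffusion obtained from one Laplacian linear system (Theorems~\ref{thm:symmetric} and~\ref{thm:main}, Corollary~\ref{cor:uniform}).
\item We check that the input-to-state stability (ISS) and KL theorems of~\cite{FS} hold for these diffusions, symmetric or not, with the new contraction factor in place of the old one (Corollary~\ref{cor:outer}).
\end{itemize}

\section{Problem Formulation}
There are $N\ge2$ agents, indexed by $\mathcal V$, and a vector $u\in\R^d$ with $d\ge1$. A \emph{selector partition} distributes the columns of $I_d$ among matrices $\bE_i\in\R^{d\times d_i}$, where $d_i=0$ is allowed. Agent $i$ owns $u_i=\bE_i^\top u$. Following~\cite{FS}, put
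\[
\bP_i=\bE_i\bE_i^\top,\quad
\bP=\blkdiag(\bP_i),\quad
\bH=\mathbf 1_N\otimes I_d .
\]
All norms are Euclidean or induced by the Euclidean norm. The matrix $\bP$ is an orthogonal projector, and
\begin{equation}\label{eq:P}
\rank\bP=d,\qquad \|\bP\bH v\|=\|v\|\quad(v\in\R^d).
\end{equation}

\begin{assumption}[Message budgets]\label{ass:budget}
In each round, agent $i$ receives at most $m_{ij}$ real numbers from agent $j\ne i$, without error. The integers $m_{ij}\ge0$ are fixed, and different neighbors may be sent different messages.
\end{assumption}

Assumption~\ref{ass:budget} is in force throughout. A block matrix \emph{respects the budgets} if its $(i,j)$ block has rank at most $m_{ij}$ for all $i\ne j$. Such a block factors through $\R^{m_{ij}}$. The sender applies the right factor and the receiver applies the left one. For $\emptyset\ne S\subsetneq\mathcal V$, define
\begin{equation}
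m(S):=\sum_{i\in S,\ j\notin S}m_{ij},\qquad
\mu:=\min_S m(S).
\end{equation}
The \emph{uniform budget} $m$ on a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ has $m_{ij}=m$ on edges and $m_{ij}=0$ elsewhere. In that case $\mu=m\lambda$, where $\lambda$ is the edge connectivity of $\mathcal G$.

The widest class that we consider consists of the \emph{linear protocols}
\begin{equation}\label{eq:lti}
x_i^{t+1}=\sum_jA_{ij}x_j^t+B_iu_i,\qquad
s_i^t=C_ix_i^t+D_iu_i,
\end{equation}
where the local states have any finite dimensions and $A$ respects the budgets. A protocol \emph{assembles} if $A$ is Schur stable and, for every $u$, the equilibrium satisfies $s_i=u$ for all $i$.

\section{The Low-Rank D+LI Dynamics}
\subsection{Definitions}
A \emph{diffusion} is a matrix $\bW\in\R^{Nd\times Nd}$, with $d\times d$ blocks $\bW_{ij}$, such that
\begin{equation}\label{eq:diffusion}
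\bW\bH=\bH,\qquad \|\bW\|\le1 .
\end{equation}
The operator $(I_N-\alpha L)\otimes I_d$ used in~\cite{FS} is a diffusion whose blocks on edges have rank $d$.

We build diffusions from a substitute for the Laplacian. For $\bx\in\R^{Nr}$, let $\bx_\perp$ be its component orthogonal to the range of $\bH_r:=\mathbf 1_N\otimes I_r$. A \emph{generator} in dimension $r$ with gap $\gamma\in(0,1]$ is a matrix $\bL\in\R^{Nr\times Nr}$, not necessarily symmetric, with
\begin{equation}\label{eq:generator}
\begin{gathered}
\bL\bH_r=0,\qquad \bH_r^\top\bL=0,\qquad \|\bL\|\le1,\\
\bx^\top\bL\bx\ge\gamma\|\bx_\perp\|^2\quad\text{for all }\bx .
\end{gathered}
\end{equation}

\subsection{Update Law}
We keep the innovation of~\cite{FS} and change only the diffusion:
\begin{equation}\label{eq:update}
s_i^{t+1}=s_i^t+\sum_{j\ne i}\bW_{ij}(s_j^t-s_i^t)
+\bE_i(u_i-\bE_i^\top s_i^t).
\end{equation}
The stacked error $\be^t=\bs^t-\bH u$ obeys
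\begin{equation}\label{eq:error}
\be^{t+1}=(\bW-\bP)\be^t .
\end{equation}
The replica $\bH u$ is always a fixed point. It is isolated exactly when $1$ is not an eigenvalue of $\bW-\bP$.

\begin{lemma}[Dimension-independent contraction]\label{lem:contraction}
Suppose that a generator in dimension $r$ with gap $\gamma$ respects the budgets $m_{ij}$. For all integers $q\ge1$ and $1\le d\le qr$, there is a diffusion $\bW$ in dimension $d$ that respects the budgets $qm_{ij}$ and satisfies
\begin{equation}\label{eq:sigma}
\|\bW-\bP\|\le\sigma:=\Bigl(1-\frac{\gamma^2}{9N}\Bigr)^{1/2}
\end{equation}
for every selector partition. Moreover, $\bW^t\to\bH\bH^\top/N$, and $\bW$ is symmetric if the generator is.
\end{lemma}
Appendix~\ref{app:lower} contains the proof.

\section{Lower Bounds on the Message Dimension}
\subsection{Cut Bounds}
Additional memory does not compensate for a narrow cut.

\begin{proposition}[Linear protocols]\label{prop:lti}
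Let $\emptyset\ne S\subsetneq\mathcal V$.
\begin{enumerate}
\item[(a)] If a linear protocol assembles for a given selector partition, then $m(S)\ge d-\sum_{i\in S}d_i$.
\item[(b)] If $A\in\R^{Nd\times Nd}$ respects the budgets and $A^t\to\bH\bH^\top/N$, then $m(S)\ge d$.
\end{enumerate}
\end{proposition}

For diffusions, the coordinates owned inside $S$ give no saving.

\begin{proposition}[Failure below the cut bound]\label{prop:cut}
Let $\bW$ be a diffusion and $\emptyset\ne S\subsetneq\mathcal V$. Suppose that the blocks $\bW_{ij}$ with $i\in S$ and $j\notin S$ have a common nonzero null vector. Then, for every selector partition, the replica is not an isolated fixed point of~\eqref{eq:update}. In particular, this conclusion holds whenever $\bW$ respects budgets with $\mu<d$.
\end{proposition}

\subsection{Restricted Diffusions}
Three natural restrictions on $\bW$ can each rule out attaining the cut bound.

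\begin{proposition}[Cost of structure]\label{prop:classes}
Let a diffusion $\bW$ respect the uniform budget $m$ on $\mathcal G$, and let the replica be isolated for some selector partition.
\begin{enumerate}
\item[(a)] \emph{Broadcast.} If each agent sends the same $m$ linear functionals of its replica to all its neighbors, then $m\ge d$.
\item[(b)] \emph{Reciprocal.} If $\bW_{ij}=\bW_{ji}$ for all $i,j$, then $m|\mathcal E|\ge d(N-1)$.
\item[(c)] \emph{Coordinatewise.} If all blocks are diagonal, then there are $d$ strongly connected spanning digraphs on $\mathcal G$ that together use each direction of each edge at most $m$ times. If, in addition, $N\ge3$ and $\mathcal G$ is not Hamiltonian, then $2m|\mathcal E|\ge d(N+1)$.
\end{enumerate}
\end{proposition}
The three propositions are proved in Appendix~\ref{app:lower}. Part~(b) is the counting condition of~\cite{Tay,Whiteley}. On a $\lambda$-regular graph of edge connectivity $\lambda$, it reads $m\ge2(1-1/N)d/\lambda$. Reciprocity should not be confused with symmetry of $\bW$, which means $\bW_{ij}=\bW_{ji}^\top$.

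\section{Attaining the Cut Bound}
\subsection{Balanced Matrix Weights}
Digraphs may have parallel arcs and loops. An arc $a$ runs from its tail $t(a)$ to its head $h(a)$. A digraph is \emph{$r$-arc-connected} if at least $r$ arcs enter every nonempty proper set of vertices. A labeling of the arcs by vectors $c_a\in\R^r$ is \emph{balanced} if
\begin{equation}\label{eq:balance}
\sum_{h(a)=i}c_ac_a^\top=\sum_{t(a)=i}c_ac_a^\top
\quad\text{for every vertex }i .
\end{equation}
It is \emph{rigid} if, for vectors $x_i\in\R^r$, the equations
\begin{equation}\label{eq:rigid}
c_a^\top(x_{h(a)}-x_{t(a)})=0\quad\text{for every arc }a
\end{equation}
force all $x_i$ to be equal.

\begin{theorem}[Matrix balancing]\label{thm:balance}
Let $r\ge1$. A finite digraph has a rigid balanced labeling in $\R^r$ if and only if it is $r$-arc-connected.
\end{theorem}

The proof, in Appendix~\ref{app:balance}, inserts vertices one at a time. A new vertex is placed on $r$ existing arcs, and rigidity survives if their labels are linearly independent. The labels cannot be perturbed freely, because they must satisfy the quadratic equations~\eqref{eq:balance}. The main step shows that rigidity leaves enough freedom within these equations to make any $r$ labels independent.

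To use the theorem, draw $m_{ij}$ arcs from $j$ to $i$, let arc $a$ carry the scalar $c_a^\top x_{t(a)}$, and set
\begin{equation}\label{eq:Lbal}
(\bL\bx)_i=\sum_{h(a)=i}c_ac_a^\top(x_i-x_{t(a)}).
\end{equation}
This matrix respects the budgets and has $\bL\bH_r=0$. Balance gives $\bH_r^\top\bL=0$ and $\sum_a(c_a^\top x_{h(a)})^2=\sum_a(c_a^\top x_{t(a)})^2$. Hence
\begin{equation}\label{eq:energy}
\bx^\top\bL\bx=\frac12\sum_a\bigl(c_a^\top(x_{h(a)}-x_{t(a)})\bigr)^2 .
\end{equation}
By rigidity, this form vanishes only on $\range\bH_r$. A positive multiple of $\bL$ is therefore a generator, and such a generator exists whenever $\mu\ge r$.

\subsection{Symmetric Diffusion}
When the budgets are symmetric, the operator can be symmetric too, and it can be written down directly.

\begin{theorem}[Symmetric generator]\label{thm:symmetric}
If $m_{ij}=m_{ji}$ for all $i\ne j$ and $\mu\ge r\ge1$, then some symmetric generator in dimension $r$ respects the budgets.
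\end{theorem}
Appendix~\ref{app:symmetric} gives the construction. It assigns positive conductances to an auxiliary graph and solves one grounded Laplacian system with $r$ right-hand sides. Almost every choice of conductances works.

\subsection{The Exact Threshold}
\begin{theorem}[Feasible budgets]\label{thm:main}
Under Assumption~\ref{ass:budget}, the following are equivalent. In (b)--(e), the diffusion, protocol, or matrix must respect the budgets.
\begin{enumerate}
\item[(a)] $m(S)\ge d$ for every nonempty proper $S\subset\mathcal V$.
\item[(b)] One diffusion satisfies $\|\bW-\bP\|<1$ for all selector partitions.
\item[(c)] Some diffusion isolates the replica for some selector partition.
\item[(d)] For each selector partition, some linear protocol assembles.
\item[(e)] Some $A\in\R^{Nd\times Nd}$ computes averages, that is, $A^t\to\bH\bH^\top/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
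Under (a), Theorem~\ref{thm:balance} and~\eqref{eq:Lbal} give a generator in dimension $d$. Lemma~\ref{lem:contraction} with $q=1$ then gives (b) and (e). By~\eqref{eq:error}, (b) implies (c) and (d). Proposition~\ref{prop:cut} shows that (c) implies (a). To obtain (a) from (d), apply Proposition~\ref{prop:lti}(a) to a partition in which an agent outside $S$ owns every coordinate. Finally, (e) implies (a) by Proposition~\ref{prop:lti}(b).
\end{proof}

\begin{corollary}[Optimal message dimension]\label{cor:uniform}
Let $\mathcal G$ be a connected undirected graph of edge connectivity $\lambda$. There is $\sigma_{\mathcal G}<1$ such that, for every $d$, a symmetric diffusion respects the uniform budget $\lceil d/\lambda\rceil$ and has $\|\bW-\bP\|\le\sigma_{\mathcal G}$ for all selector partitions. Under a smaller uniform budget, no diffusion isolates the replica for any selector partition.
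\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:symmetric} to the uniform budget $1$ with $r=\lambda$. The resulting generator does not depend on $d$. Now use Lemma~\ref{lem:contraction} with $q=\lceil d/\lambda\rceil$. The last claim is Proposition~\ref{prop:cut}.
\end{proof}

\begin{remark}[Limits of the construction]\label{rem:limits}
The factor $\sigma_{\mathcal G}$ is not the factor of~\cite{FS}, and we do not prove that $1-\sigma_{\mathcal G}\ge N^{-O(1)}$. This question concerns only the last factor of two in the budget. With $m=\lceil2d/\lambda\rceil$, the graph with every edge repeated $m$ times contains $d$ edge-disjoint spanning trees~\cite{NW,Tutte}. Their Laplacians, divided by $N$, form a generator with $\gamma\ge N^{-3}$.

The weights also depend on the whole graph, and some dependence is unavoidable. A nonexpansive matrix and its transpose have the same fixed vectors, so every diffusion satisfies $\bH^\top\bW=\bH^\top$. Suppose that dropping the two terms of a link $\{i,j\}$ from~\eqref{eq:update} leaves a diffusion. Subtracting the two identities gives $\bW_{ij}=\bW_{ji}$. Thus a design that stays nonexpansive after the loss of any one link, without retuning, is subject to Proposition~\ref{prop:classes}(b).
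\end{remark}

\section{ISS and KL-Based Convergence}
Consider the outer loop of~\cite{FS}. At outer step $k$, the agents run $T\ge1$ rounds of~\eqref{eq:update} with target $u^k$, and they set $\bs^{k+1,0}=\bs^{k,T}$. Write $\be^{k,t}=\bs^{k,t}-\bH u^k$ and $\Delta u^k=u^{k+1}-u^k$.

\begin{corollary}[Outer-loop guarantees]\label{cor:outer}
Let $\bW$ be a diffusion with $\|\bW-\bP\|\le\sigma<1$, and put $\rho=\sigma^T$. For every target sequence,
\begin{equation}\label{eq:iss}
\|\be^{k+1,0}\|\le\rho\|\be^{k,0}\|+\sqrt N\|\Delta u^k\| .
\end{equation}
Suppose further that $\mathcal U=\prod_i\mathcal U_i$ is compact, convex, and semi-algebraic, and that $F:\R^d\to\R$ is $C^1$ and semi-algebraic. On $\mathcal U$, let $\nabla F$ be $L_g$-Lipschitz and each $\nabla_{u_i}F$ be $L_{\rm blk}$-Lipschitz. Let $\eta>0$, $u^0\in\mathcal U$, and
\[
u_i^{k+1}=\proj_{\mathcal U_i}\bigl(u_i^k-\eta\nabla_{u_i}F(\proj_{\mathcal U}s_i^{k,T})\bigr).
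\]
If some $\varepsilon,\tau,\kappa>0$ satisfy
\begin{align*}
b_u&:=\frac1\eta-\frac{L_g}2-\frac1{2\varepsilon}-\frac{\kappa N}2\Bigl(1+\frac1\tau\Bigr)>0,\\
b_s&:=\frac\kappa2\,\frac{1-\rho}{1+\rho}
-\frac{\varepsilon L_{\rm blk}^2+\kappa\tau}2\Bigl(\frac{\rho}{1-\rho}\Bigr)^2>0,
\end{align*}
then $(u^k,\bs^{k,0})$ has finite length and converges to $(u^\star,\bH u^\star)$, where $0\in\nabla F(u^\star)+N_{\mathcal U}(u^\star)$.
\end{corollary}
These are the conditions of~\cite[Theorems~1 and~4]{FS}. Appendix~\ref{app:outer} follows their argument and removes its use of symmetry.

\section{Examples}
\subsection{Example A: Three Coordinates over Scalar Links}
Let $\mathcal G=K_4$ and $d=3$, so that $\lambda=3$. The following array lists the quadratic forms $(c_a^\top v)^2$ for $v=(x,y,z)$. Rows are senders and columns are receivers.
\[
\begin{array}{c|cccc}
 &1&2&3&4\\ \hline
1&\cdot&2x^2&(x-y)^2&z^2\\
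2&z^2&\cdot&(x+y)^2&2x^2\\
3&2x^2&z^2&\cdot&2y^2\\
4&(x-y)^2&(x+y)^2&z^2&\cdot
\end{array}
\]
Row $i$ and column $i$ have the same sum, by the parallelogram law when $i=3,4$. The labeling is therefore balanced. Under~\eqref{eq:rigid}, agents $1$ and $3$ agree on $(x,y)$, and so do agents $2$ and $4$. The arcs $1\to2$ and $3\to4$ make the two pairs agree, and the arcs labeled $z^2$ form a spanning cycle. The labeling is rigid, so $m=1$ suffices.

A reciprocal diffusion needs $6m\ge9$. A coordinatewise diffusion with $m=1$ would split the twelve arcs into three directed Hamilton cycles. Relabel the agents so that one of these is $i\to i-1$ modulo $4$. The remaining arcs have steps $+1$ and $+2$. Four such steps sum to a multiple of $4$ only if they are all equal, and steps of $+2$ do not visit every agent. Only one further Hamilton cycle exists, so both restricted classes need $m\ge2$.

\subsection{Example B: A Gap Proportional to the Dimension}
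The Petersen graph has $N=10$, $|\mathcal E|=15$, and $\lambda=3$, and it is not Hamiltonian. The optimal message dimension is $\lceil d/3\rceil$. By Proposition~\ref{prop:classes}, coordinatewise diffusions need at least $11d/30$, and reciprocal ones need at least $3d/5$.

\subsection{Example C: The Feeder Network}
The communication graph in the experiments of~\cite{FS} is $K_4$ minus an edge, so $\lambda=2$. Their Experiment~C has $d=16$ and sends $160$ numbers per round. The optimal message dimension is $8$, while a reciprocal diffusion needs at least $10$. Here no mixing is needed, since eight coordinates can diffuse each way around the $4$-cycle. This sends $64$ numbers per round, which is the least possible total because $m(\{i\})\ge16$ for every agent.

\section{Conclusion}
On a fixed network, a nonexpansive linear diffusion can support selector-anchored assembly exactly when every cut carries $d$ numbers per round in each direction. On an undirected graph, the messages of D+LI can therefore be shortened from $d$ to $\lceil d/\lambda\rceil$, and no further, while keeping symmetry, independence from ownership, and a dimension-independent contraction factor. Whether the optimal budget always allows a contraction gap of $N^{-O(1)}$ is left open.

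\appendices

\section{Comparison of Diffusion Classes}
Table~\ref{tab:classes} collects the bounds for uniform budgets.

\begin{table}[ht]
\centering
\caption{Message dimension needed to isolate the replica}
\label{tab:classes}
\begin{tabular}{@{}ll@{}}
\toprule
Class of diffusions & Least message dimension\\
\midrule
Scalar weights, as in~\cite{FS} & $d$\\
Broadcast & $d$\\
Reciprocal & $\ge d(N-1)/|\mathcal E|$\\
Coordinatewise, non-Hamiltonian, $N\ge3$ & $\ge d(N+1)/(2|\mathcal E|)$\\
Symmetric & $\lceil d/\lambda\rceil$\\
Unrestricted & $\lceil d/\lambda\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs of Contraction and Lower Bounds}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:contraction}}
\begin{proof}
Choose $J\in\R^{rq\times d}$ with orthonormal columns, and replace each block $\bL_{ij}$ by $J^\top(\bL_{ij}\otimes I_q)J$. Ranks grow by a factor of at most $q$, and symmetry is preserved. Tensoring with $I_q$ preserves~\eqref{eq:generator}. The map $I_N\otimes J$ is an isometry that takes consensus vectors to consensus vectors and zero-mean vectors to zero-mean vectors. The new matrix, again denoted by $\bL$, is thus a generator in dimension $d$ with gap $\gamma$.

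Put $\alpha=\gamma/3$ and $\bW=I-\alpha\bL$. Since $\|\bL\bx\|\le\|\bx_\perp\|$,
\[
\|\bW\bx\|^2\le\|\bx\|^2-(2\alpha\gamma-\alpha^2)\|\bx_\perp\|^2 .
\]
Hence $\bW$ is a diffusion. It maps the zero-mean subspace into itself and strictly contracts it, so $\bW^t\to\bH\bH^\top/N$.

Because $\bP$ is an orthogonal projector,
\begin{align*}
\|(\bW-\bP)\bx\|^2
={}&\|\bx\|^2-\|\bP\bx\|^2-2\alpha\bx^\top\bL\bx\\
&+2\alpha\langle\bP\bx,\bL\bx\rangle+\alpha^2\|\bL\bx\|^2 .
\end{align*}
The cross term is at most $\frac12\|\bP\bx\|^2+2\alpha^2\|\bx_\perp\|^2$. Since $2\alpha\gamma-3\alpha^2=\gamma^2/3\le1/2$,
\[
\|(\bW-\bP)\bx\|^2\le\|\bx\|^2-\frac{\gamma^2}3\bigl(\|\bP\bx\|^2+\|\bx_\perp\|^2\bigr).
\]
Write $\bx=\bH v+\bx_\perp$. By~\eqref{eq:P}, $\|v\|\le\|\bP\bx\|+\|\bx_\perp\|$, and so
\[
\|\bx\|^2=N\|v\|^2+\|\bx_\perp\|^2\le3N\bigl(\|\bP\bx\|^2+\|\bx_\perp\|^2\bigr).
\]
The last two displays give~\eqref{eq:sigma}.
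\end{proof}

\subsection{Proof of Proposition~\ref{prop:lti}}
\begin{proof}
The submatrix $A_{SS^c}$ has rank at most $m(S)$. Choose a matrix $G$ with $m(S)$ columns whose range contains that of $A_{SS^c}$.

(a) The matrix $I-A$ is invertible, so its rows belonging to $S$ are independent. Therefore $[\,I-A_{SS}\ \ G\,]$ has full row rank. Put $B_S=\blkdiag(B_i)_{i\in S}$ and
\[
Z=\{(x_S,z,u_S):(I-A_{SS})x_S=Gz+B_Su_S\}.
\]
Then $\dim Z=m(S)+\sum_{i\in S}d_i$. Fix $i\in S$. For each $u\in\R^d$, the equilibrium of~\eqref{eq:lti} gives a point of $Z$ at which $C_ix_i+D_iu_i=u$. Thus a linear map takes $Z$ onto $\R^d$, and $\dim Z\ge d$.

(b) Convergence of $A^t$ implies that $A\bH=\bH$ and that every fixed vector of $A^\top$ lies in $\range\bH$. Such a vector is zero if it vanishes outside $S$. The rows of $I-A$ belonging to $S$ are again independent, so the space $\{(x_S,z):(I-A_{SS})x_S=Gz\}$ has dimension $m(S)$. For every $v\in\R^d$, it contains a point with $x_i=v$ for all $i\in S$. Hence $m(S)\ge d$.
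\end{proof}

\subsection{Proof of Proposition~\ref{prop:cut}}
\begin{proof}
Let $w\ne0$ be the common null vector. Define $x_i=w$ for $i\in S$ and $x_i=0$ otherwise. For $i\in S$,
\[
(\bW\bx)_i=\sum_{j\in S}\bW_{ij}w=\sum_{j\in\mathcal V}\bW_{ij}w=w .
\]
Since $\|\bW\bx\|\le\|\bx\|$, the other blocks of $\bW\bx$ vanish. Thus $\bW\bx=\bx$.

Put $\mathbf y=\bx-\bH\sum_{j\in S}\bP_jw$. Then $\bW\mathbf y=\mathbf y$. Orthogonality of the selectors gives $\bP_iy_i=0$ for every $i$, so $(\bW-\bP)\mathbf y=\mathbf y$. Also $\mathbf y\ne0$, because $y_i-y_j=w$ for $i\in S$ and $j\notin S$.

Finally, if $m(S)<d$, the ranks of the blocks in question sum to less than $d$, so a common nonzero null vector exists.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:classes}}
\begin{proof}
(a) If $m<d$, the functionals sent by agent $j$ have a common nonzero null vector. Apply Proposition~\ref{prop:cut} with $S=\mathcal V\setminus\{j\}$.

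(b) Every $\bx$ with $\bW_{ij}(x_i-x_j)=0$ on all edges is fixed by $\bW$. By reciprocity, these are at most $m|\mathcal E|$ independent equations. If $Nd-m|\mathcal E|>d=\rank\bP$, some nonzero solution lies in $\ker\bP$, and the replica is not isolated.

(c) The iteration splits into $d$ iterations of dimension one. Each has a diffusion and an isolated fixed point. By Proposition~\ref{prop:cut}, the nonzero off-diagonal weights of each form a strongly connected digraph on $\mathcal V$. The rank of a diagonal block is its number of nonzero entries, so each arc is used at most $m$ times. A strongly connected digraph on $N$ vertices has at least $N$ arcs, with equality only for a directed Hamilton cycle. Counting arcs proves the last claim.
\end{proof}

\section{Proof of Matrix Balancing (Theorem~\ref{thm:balance})}\label{app:balance}
To \emph{pinch} a set $X$ of arcs is to add one new vertex $z$ and replace each $a\in X$ by the two arcs $t(a)\to z$ and $z\to h(a)$. We use the following result.

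\medskip\noindent\textbf{Mader's theorem}~\cite{Mader}.
\emph{Every finite $r$-arc-connected digraph can be built from a single vertex by repeatedly adding an arc, possibly a loop, or pinching a set of $r$ existing arcs.}

\subsection{Making Prescribed Labels Independent}
\begin{lemma}\label{lem:independent}
Suppose that a digraph has a rigid balanced labeling in $\R^r$, and let $X$ be any set of $r$ arcs. Then it has a rigid balanced labeling in which the vectors $c_a$, $a\in X$, form a basis of $\R^r$.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the space of families $(Z_i)$ of symmetric $r\times r$ matrices, indexed by the vertices, with $\sum_iZ_i=0$. Give it the trace inner product. Define a map $\beta$ from labelings to $\mathcal Z$ by
\[
\beta_i(c)=\frac12\sum_{h(a)=i}c_ac_a^\top-\frac12\sum_{t(a)=i}c_ac_a^\top .
\]
Its zeros are the balanced labelings. The adjoint of its derivative is
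\begin{equation}\label{eq:adjoint}
\bigl(D\beta(c)^*Y\bigr)_a=(Y_{h(a)}-Y_{t(a)})c_a,\qquad Y\in\mathcal Z .
\end{equation}

\emph{Step 1: the rigid balanced labelings form a manifold.}
Let $c$ be rigid, and suppose that $D\beta(c)^*Y=0$. For each $v\in\R^r$, symmetry of the $Y_i$ shows that $x_i=Y_iv$ solves~\eqref{eq:rigid}. Hence $Y_iv$ does not depend on $i$. All $Y_i$ are therefore equal, and they vanish because they sum to zero. Thus $D\beta(c)$ is onto.

Rigidity is an open condition, since it says that the system~\eqref{eq:rigid} has the largest possible rank. By the implicit function theorem, the set $\mathcal M$ of rigid balanced labelings is a smooth manifold with tangent space $\ker D\beta(c)$ at $c$. It is nonempty by hypothesis.

\emph{Step 2: a multiplier for a persistent dependence.}
Choose $c\in\mathcal M$ to maximize the rank of the $r\times r$ matrix $M(c)=[c_a]_{a\in X}$. Suppose that this rank is less than $r$. Take $\theta\in\R^X$ and $w\in\R^r$, both nonzero, with
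\[
M(c)\theta=0,\qquad w^\top M(c)=0,
\]
and set $\theta_a=0$ for $a\notin X$.

Let $\dot c\in\ker D\beta(c)$, and let $c(s)$ be a smooth curve in $\mathcal M$ with $c(0)=c$ and $c'(0)=\dot c$. By maximality and lower semicontinuity, $M(c(s))$ has constant rank near $s=0$. Its kernel therefore contains a smooth curve $\theta(s)$ with $\theta(0)=\theta$. Differentiate $M(c(s))\theta(s)=0$ at $s=0$ and multiply by $w^\top$. This gives
\[
\sum_a\theta_a\,w^\top\dot c_a=0 .
\]
So $(\theta_aw)_a$ is orthogonal to $\ker D\beta(c)$ and lies in the range of $D\beta(c)^*$. By~\eqref{eq:adjoint}, there are symmetric matrices $Y_i$ with
\begin{equation}\label{eq:multiplier}
(Y_{h(a)}-Y_{t(a)})c_a=\theta_aw\quad\text{for every arc }a .
\end{equation}

\emph{Step 3: rigidity excludes the multiplier.}
Let $v\perp w$. Multiplying~\eqref{eq:multiplier} by $v^\top$ shows that $x_i=Y_iv$ solves~\eqref{eq:rigid}. By rigidity,
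\[
(Y_i-Y_j)v=0\quad\text{for all }i,j\text{ and all }v\perp w .
\]
For $a\in X$ we have $c_a\perp w$, so we may take $v=c_a$. Then~\eqref{eq:multiplier} gives $\theta_aw=0$ for every $a\in X$. This contradicts $\theta\ne0$ and $w\ne0$.
\end{proof}

\subsection{Completion of the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:balance}]
For sufficiency, we induct along Mader's construction. On a single vertex with no arcs, the empty labeling is rigid and balanced. When an arc is added, label it by the zero vector. Both properties are preserved.

Before a set $X$ of $r$ arcs is pinched, use Lemma~\ref{lem:independent} to make its labels a basis. Give both arcs that replace $a\in X$ the label $c_a$. The sums in~\eqref{eq:balance} are unchanged at the old vertices, and at $z$ both equal $\sum_{a\in X}c_ac_a^\top$. The new labeling is thus balanced.

Let $(x_i)$ solve~\eqref{eq:rigid} in the new digraph. Adding the equations of the two arcs that replace $a$ recovers the equation of $a$. By the old rigidity, all old vertices have a common value $v$. Then $c_a^\top(x_z-v)=0$ for all $a\in X$, so $x_z=v$. The new labeling is rigid.

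For necessity, take a balanced labeling, and suppose that fewer than $r$ arcs enter a nonempty proper set $S$. Choose $w\ne0$ orthogonal to their labels. Summing~\eqref{eq:balance} over $S$ gives
\[
\sum_{a\text{ leaves }S}(c_a^\top w)^2=\sum_{a\text{ enters }S}(c_a^\top w)^2=0 .
\]
The assignment equal to $w$ on $S$ and to $0$ elsewhere solves~\eqref{eq:rigid}. Hence the labeling is not rigid.
\end{proof}

\section{Construction of the Symmetric Generator (Theorem~\ref{thm:symmetric})}\label{app:symmetric}
\begin{proof}
\emph{Step 1: the port graph.}
Join agents $i$ and $j$ by $m_{ij}$ parallel links. Each link has two \emph{ports}, one at each end. Form a graph on the ports by joining the two ports of every link and every two ports of the same agent.

This graph stays connected when fewer than $r$ ports are deleted. Indeed, every agent has at least $r$ ports and so keeps a nonempty clique. Fewer than $r$ links lose a port, and the intact links connect all agents because $\mu\ge r$.

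\emph{Step 2: the operator.}
Let $B$ be a set of $r$ ports of agent $1$, and let $R$ be the set of all other ports. Assign positive conductances to the edges of the port graph, and let $\Lambda$ be its weighted Laplacian. Connectivity gives $\Lambda_{RR}\succ0$. In the order $(B,R)$, define
\[
C=\begin{bmatrix}I_r\\-\Lambda_{RR}^{-1}\Lambda_{RB}\end{bmatrix},\quad
\Omega=\begin{bmatrix}\Lambda_{BR}\Lambda_{RR}^{-1}\Lambda_{RB}&\Lambda_{BR}\\ \Lambda_{RB}&\Lambda_{RR}\end{bmatrix}.
\]
For a vector $f$ on the ports,
\[
f^\top\Omega f=(f_R-C_Rf_B)^\top\Lambda_{RR}(f_R-C_Rf_B).
\]
Thus $\Omega\succeq0$ and $\ker\Omega=\range C$.

Now group the ports by agent. Let $C_i$ consist of the rows of $C$ at the ports of agent $i$, and put
\[
\mathbf C=\blkdiag(C_1,\dots,C_N),\qquad \bL=\mathbf C^\top\Omega\,\mathbf C .
\]
This matrix is symmetric and positive semidefinite. Since $\mathbf C\bH_r=C$, we have $\bL\bH_r=0$. The matrices $\Omega$ and $\Lambda$ differ only between ports of agent $1$. For $i\ne j$, the block $\Omega_{ij}$ therefore has one nonzero entry per link. Hence $\bL_{ij}=C_i^\top\Omega_{ij}C_j$ has rank at most $m_{ij}$.

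Suppose that every $C_i$ has rank $r$. If $\bx^\top\bL\bx=0$, then $\mathbf C\bx=Cv$ for some $v$. This means $C_ix_i=C_iv$, and so $x_i=v$ for all $i$. Then $\ker\bL=\range\bH_r$, and $\bL/\|\bL\|$ is a generator.

\emph{Step 3: full rank for almost all conductances.}
We use the argument of~\cite{LLW}. The matrix $C_1$ contains $I_r$, so fix $i\ne1$. By Step~1 and Menger's theorem, there are $r$ vertex-disjoint paths from $B$ to the ports of agent $i$. Exactly one of them starts at each $b\in B$. Give their edges conductance $1$, and give all other edges conductance $\delta>0$.

Column $b$ of $C$ minimizes $f^\top\Lambda f$ among the vectors equal to $1$ at $b$ and to $0$ on $B\setminus\{b\}$. The indicator of the path starting at $b$ is such a vector, and its energy is $O(\delta)$. Column $b$ therefore varies by $O(\sqrt\delta)$ along each of the $r$ paths. As $\delta\to0$, the rows of $C$ at the ends of the paths tend to the rows of $I_r$.

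The corresponding $r\times r$ minor of $C_i$ is thus a rational function of the conductances that is not identically zero. It vanishes only on a set of measure zero. Taking the union of these sets over $i$ completes the proof.
\end{proof}

\section{Proof of the Outer-Loop Guarantees (Corollary~\ref{cor:outer})}\label{app:outer}
\begin{proof}
We have $\|\be^{k,T}\|\le\rho\|\be^{k,0}\|$ and $\be^{k+1,0}=\be^{k,T}-\bH\Delta u^k$, which give~\eqref{eq:iss}. The increment $\Delta\bs^k:=\bs^{k+1,0}-\bs^{k,0}=\be^{k,T}-\be^{k,0}$ satisfies
\[
(1-\rho)\|\be^{k,0}\|\le\|\Delta\bs^k\|\le(1+\rho)\|\be^{k,0}\| .
\]
Consequently,
\begin{equation}\label{eq:nosym}
\begin{gathered}
\|\be^{k,T}\|\le\frac\rho{1-\rho}\|\Delta\bs^k\|,\\
\|\be^{k,0}\|^2-\|\be^{k,T}\|^2\ge\frac{1-\rho}{1+\rho}\|\Delta\bs^k\|^2 .
\end{gathered}
\end{equation}
These are the two inequalities that~\cite{FS} derives from symmetry. The remainder is their argument.

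Let $\hat g^k$ collect the block gradients used at step $k$. Then $\|\hat g^k-\nabla F(u^k)\|\le L_{\rm blk}\|\be^{k,T}\|$. Projection optimality, the descent lemma, and Young's inequality give
\begin{align*}
F(u^{k+1})-F(u^k)\le{}&-\Bigl(\frac1\eta-\frac{L_g}2-\frac1{2\varepsilon}\Bigr)\|\Delta u^k\|^2\\
&+\frac\varepsilon2L_{\rm blk}^2\|\be^{k,T}\|^2 .
\end{align*}
Young's inequality also gives
\[
\|\be^{k+1,0}\|^2\le(1+\tau)\|\be^{k,T}\|^2+(1+\tau^{-1})N\|\Delta u^k\|^2 .
\]
Let $\Psi(u,\bs)=F(u)+\frac\kappa2\|\bs-\bH u\|^2+\iota_{\mathcal U}(u)$, where $\iota_{\mathcal U}$ is the indicator function of $\mathcal U$. By~\eqref{eq:nosym}, each outer step lowers $\Psi$ by at least $b_u\|\Delta u^k\|^2+b_s\|\Delta\bs^k\|^2$. In particular, the iterates are bounded. The vector
\[
\begin{bmatrix}
\nabla F(u^{k+1})-\hat g^k-\eta^{-1}\Delta u^k-\kappa\bH^\top\be^{k+1,0}\\
\kappa\be^{k+1,0}
\end{bmatrix}
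\]
belongs to $\partial\Psi(u^{k+1},\bs^{k+1,0})$. By~\eqref{eq:nosym}, its norm is at most a constant times $\|\Delta u^k\|+\|\Delta\bs^k\|$.

The function $\Psi$ is semi-algebraic and continuous on its closed domain. For such a function, a bounded sequence with these sufficient-decrease and relative-error properties has finite length and converges to a critical point~\cite[Theorem~2.9]{ABS}. At a critical point of $\Psi$, we have $\bs^\star=\bH u^\star$ and $0\in\nabla F(u^\star)+N_{\mathcal U}(u^\star)$.
\end{proof}

\end{document}
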